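# A Lower Bound for Coherent Model Selection in terms of Kullback-Leibler discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive Bayes factor and the information criteria of Zhou (2011) are coherent: each candidate receives a score, and candidates are compared through their scores. We ask how much more reliable any coherent criterion can be. Suppose that the Kullback-Leibler discrepancies of two parameter-free, possibly misspecified models differ by an unknown amount Δ, and that their centred log likelihood ratio has $L^r$ norm at most κΔ, where $r\ge2$ and $\kappa\ge1$. Let $m=n\kappa^{-r/(r-1)}\ge1$, with $n$ the sample size. We prove that every coherent criterion, even a randomized one, has worst-case probability at least $c_r4^{-r\log^*m}\kappa^rn^{1-r}$ of failing to prefer the better model. Here $\log^*$ is the iterated logarithm. For such models, Zhou's criteria attain this bound up to a constant and the iterated-logarithm factor, both when $r=2$ and when $r$ and κ are fixed. A pairwise test that gives up coherence has error exponentially small in $n/\kappa^2$. The same conclusions hold for Bayesian models that share a common parametric factor.

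# 1 Introduction

Many methods have been proposed for finding the candidate model closest to the truth. For our purpose they fall into two categories:

1. methods that score each candidate, including AIC (Akaike, 1973), GIC (Konishi and Kitagawa, 1996), Bayes factors, the criteria BTIC, PAIC and PPIC of Zhou (2011), and robust risk estimates (Brownlees et al., 2015; Mathieu and Minsker, 2021);
2. methods that test candidates against each other, including T-estimators (Birgé, 2006) and median-of-means comparisons (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

### Coherent vs Pairwise

Zhou (2011, §4.2.2) counts coherence among the merits of the predictive Bayes factor. The factor between models A and C is the product of the factors between A and B and between B and C, so all comparisons fit into one ranking. Pairwise tests may produce cycles.

The simplest setting in which to examine this property is that of parameter-free candidates. There Zhou's criteria all reduce to the log likelihood, a choice that Zhou (2011, §2.1) regards as obvious. Yet when one model is better by $z$ standard errors, the log likelihood may choose the other with probability of order $z^{-2}$. A pairwise test errs with probability exponentially small in $z^2$. It is therefore natural to look for a better score.

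### The goal of the study

We show that no score is substantially better in the worst case, as long as the absolute size of the gap between the models is unknown. The lower bound assumes no smoothness, additivity, symmetry or unbiasedness of the criterion. It covers every moment order $r\ge2$, and it holds even if all likelihood ratios are uniformly close to one.

### The structure of the article

Section 2 formulates the problem and reviews the available methods. Section 3 states and proves the lower bound, and ends with an example of Bayesian models with unknown parameters. Section 4 discusses what remains open.

### Notation

The sample $y=(y_1,\dots,y_n)$ is i.i.d. from a true density $f$, and $\tilde y$ is a further independent draw. We write $I(f,g)=E\log\{f(\tilde y)/g(\tilde y)\}$ and $\|D\|_r=(E|D|^r)^{1/r}$. The number of applications of $\log_2$ needed to bring $x$ to at most 1 is $\log^*x$. The letters $c,C$ denote positive constants that depend only on $r$ and may change between lines. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th unit vector.

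# 2 Coherent model selection criteria

## 2.1 The Kullback-Leibler gap

Fix $r\ge2$ and $\kappa\ge1$. We call a triple $(f,g,g')$ *separated* if

$$
\Delta:=I(f,g)-I(f,g')>0,\qquad
\Big\|\log\frac{g'(\tilde y)}{g(\tilde y)}-\Delta\Big\|_r\le\kappa\Delta. \tag{2.1}
$$

For $r=2$, this says that the population version of the statistic of Vuong (1989) is at least $\sqrt n/\kappa$.

Let $\mathcal G$ be a finite family of candidates. A *coherent criterion* on $\mathcal G$ is any real score $S(g)=S(g;y,U)$, where $U$ is a random seed independent of the data and larger scores are preferred. It may depend on $n$, $r$, κ and the whole of $\mathcal G$. It does not depend on $f$ or on the pair to be compared. Its *error* at a separated triple is

$$P\{S(g')\le S(g)\}.$$

Breaking ties by a fair coin would at most halve the error.

Every positive measure of evidence satisfying $B(g'',g)=B(g'',g')B(g',g)$ is of this form: take $S(g)=\log B(g,g_0)$ for a fixed $g_0$. More generally, the preferences of any rule without cycles extend to a ranking, and hence to a score.

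## 2.2 Available methods

### Information criteria

For parameter-free models, BTIC, PAIC and PPIC equal $-2\sum_i\log g(y_i)$, and the predictive Bayes factor is the likelihood ratio. By Chebyshev's inequality their error is at most $\kappa^2/n$.

The Fuk–Nagaev inequality (Nagaev, 1979) states that for i.i.d. centred variables $Z_i$, $r\ge2$ and $x>0$,

$$P\Big\{\sum_{i\le n} Z_i\ge x\Big\}\le CnE|Z_1|^rx^{-r}+\exp\{-cx^2/(nEZ_1^2)\}.$$

Taking $x=n\Delta$ bounds the error by

$$C\kappa^rn^{1-r}+\exp(-cn/\kappa^2). \tag{2.2}$$

### Pairwise tests

Divide the sample into blocks of size $b=\lceil4\kappa^2\rceil$, and prefer the model with the larger likelihood on a majority of the blocks. This is the median-of-means device of Nemirovsky and Yudin (1983). Each block errs with probability at most $1/4$, so Hoeffding's inequality bounds the error by

$$\exp\{-\lfloor n/b\rfloor/8\}. \tag{2.3}$$

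This test needs no knowledge of Δ.

### Robust scores

Catoni (2012) shows that Chebyshev's inequality is essentially sharp for the sample mean. Brownlees et al. (2015) and Mathieu and Minsker (2021) accordingly minimize robust estimates of risk. Their guarantees involve the variances of the individual losses, which (2.1) does not control. The uniform estimator of Bartl and Mendelson (2025) uses approximate knowledge of the $L^2$ distances between candidates.

The closest negative statement we know of in the literature is the remark of Lecué and Lerasle (2020) that minimizing a median of means does not give fast rates. It concerns one particular score. Whitmeyer (2026) characterizes selection by expected log likelihood through axioms, whereas we ask about error probabilities.

# 3 A lower bound for coherent criteria

## 3.1 The main result

**Theorem 3.1.** *Let $r\ge2$, $\kappa\ge1$ and $\eta>0$, and suppose that $m=n\kappa^{-r/(r-1)}\ge1$. There are a finite sample space and a finite family $\mathcal G$ of positive densities on it, with $|\log(g'/g)|\le\eta$ for all $g,g'\in\mathcal G$, such that the following holds. For every coherent criterion $S$ on $\mathcal G$, some separated triple $(f,g,g')$ with $g,g'\in\mathcal G$ satisfies*

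$$P\{S(g')\le S(g)\}\ \ge\ c\,4^{-r\log^*m}\,\kappa^rn^{1-r}. \tag{3.1}$$

*The constant $c>0$ depends only on $r$.*

Thus the polynomial term of (2.2), which the pairwise test removes, essentially survives in every coherent criterion. The extra factor varies very slowly, since $\log^*m\le5$ for all $m\le2^{65536}$.

Let $e^*$ be the minimax error of coherent criteria over separated triples, maximized over finite families $\mathcal G$. The theorem and Section 2.2 give the following.

**Corollary 3.2.** *If $r=2$ and $t=n/\kappa^2\in[1,n]$, then*

$$c\,16^{-\log^*t}\,t^{-1}\le e^*\le t^{-1}.$$

*If $r\ge2$ and $\kappa\ge1$ are fixed, then for all large $n$,*

$$c\,4^{-r\log^*n}\kappa^rn^{1-r}\le e^*\le C\kappa^rn^{1-r}.$$

*BTIC, PAIC, PPIC and the predictive Bayes factor satisfy both upper bounds.*

The proof reduces the score to a function of the vector of log densities at the observations. It then measures how far a change in this vector displaces a level set of the score. The mean displacement is additive up to a quadratic error. Consequently a large change in one coordinate displaces level sets about as much as the same total change spread over all coordinates. A criterion with small error cannot be that sensitive to a single observation.

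## 3.2 Proof of the lower bound

Until the last step, assume that $m\ge m_0$ for a large constant $m_0=m_0(r)$. Let $M=2^J$ be the smallest power of two with $M\ge8m$, and put

$$W=M^{\lceil r\rceil},\qquad R=2MW,\qquad Q=4MRW.$$

Let $X$ be uniform on $(\mathbb Z/Q\mathbb Z)^M$. For a random variable $D$, let $\mathbf D$ be a vector of $M$ independent copies of $D$, independent of everything else. We need six lemmas.

**Lemma 1.** *There is a family $\mathcal G$ as in Theorem 3.1 with the following property. Suppose that a coherent criterion on $\mathcal G$ has error at most δ at every separated triple, and put $\beta=4\delta+M^{-r}$. Then there is a random function $s:(\mathbb Z/Q\mathbb Z)^M\to\mathbb R$, independent of $X$, such that*

$$P\{s(X+k\mathbf 1+\mathbf D)\le s(X)\}\le\beta \tag{3.2}$$

*for every integer $k\ge1$ and every integer-valued $D$ with $\|D\|_r\le k/3$ and $k+|D|\le R$.*

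*Proof.* **The candidates.** Choose an integer $T\ge n$ and then an integer $N>TQ^2$ so large that

$$\gamma:=n^2/T+TQ^3(N-TQ^2)^{-1/2}\le M^{-r}/8.$$

The sample space is $\{\circ,*,1,\dots,N\}$. Let $\Lambda=\{0,\dots,Q-1\}$. For $z\in\Lambda^N$, put $g_z(\circ)=1/4$ and $g_z(j)=e^{\alpha z_j}/(4N)$, and give the remaining mass to $*$. For small enough $\alpha>0$, these densities are positive and their log ratios are bounded by η. They form $\mathcal G$.

**A random separated triple.** Fix $k$ and $D$. Let $V$ be uniform on $\{R,\dots,Q-1-R\}$ and independent of $D$. Let Γ be the law of $(V,V+k+D)$ on $\Lambda^2$. Put $\rho=\min\{1,(2/\kappa)^{r/(r-1)}\}$.

Call $(z_j,z'_j)$ the *type* of cell $j$. For each type in $\Lambda^2$, reserve $T$ cells of that type, placing all reserved cells at distinct uniformly random positions. Give the other cells independent uniform types. Let $f$ put mass $1-\rho$ on $\circ$ and mass $\rho\Gamma(v,v')/T$ on each reserved cell of type $(v,v')$.

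Under $f$, the variable $\log(g_{z'}/g_z)$ has the law of $\alpha\xi(k+D)$, where ξ is an independent Bernoulli(ρ) variable. Put $\mu=k+ED$. Then $\mu\ge2k/3\ge\|D-ED\|_r$. Since $E|\xi-\rho|^r\le\rho(1-\rho)$,

$$\|\xi(k+D)-\rho\mu\|_r\le\mu\rho^{1/r}\{1+(1-\rho)^{1/r}\}\le\kappa\rho\mu.$$

Every realization of $(f,g_z,g_{z'})$ is therefore separated. The error averaged over this random triple is at most δ.

**Removing the information in unobserved cells.** Let $\mathcal I=\{i:y_i\ne\circ\}$. Each observation in $\mathcal I$ draws a type from Γ and then picks one of the $T$ reserved cells of that type. We modify the experiment twice.

First, the cells are picked without replacement. This changes the law of $(y,z,z')$ by at most $n^2/T$ in total variation.

Second, we replace the types of the unobserved reserved cells, one at a time, by independent uniform types. At each step, condition on the data, the observed types and the positions of the other cells still reserved. The cell being replaced is then uniformly located among $N'\ge N-TQ^2$ cells, and the rest of these have independent uniform types. Relative to the fully uniform law, the likelihood ratio is $Q^2/N'$ times a Binomial$(N',Q^{-2})$ count. Its variance is at most $Q^2/N'$, so the step costs at most $Q/\sqrt{N'}$ in total variation. There are at most $TQ^2$ steps.

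In the modified experiment the error is thus at most $\delta+\gamma$. Given $\mathcal I$, three objects are independent:

- the observed positions, which are distinct and uniform;
- the observed types $(\mathbf V,\mathbf V')$, which are i.i.d. from Γ;
- the unobserved entries of $z$ and $z'$, which are all independent and uniform.

**The function $s$.** For each $x\in\Lambda^{\mathcal I}$, form $z(x)$ by placing $x$ on the observed cells and uniform values elsewhere, drawn independently for each $x$. Set $s_0(x)=S(g_{z(x)};y,U)$. The law of $(\mathcal I,s_0)$ does not depend on $k$ or $D$.

Given $\mathbf V\ne\mathbf V'$, the pair $(s_0(\mathbf V),s_0(\mathbf V'))$ has the law of the two scores in the modified experiment. Given $\mathbf V=\mathbf V'$, those two scores are exchangeable, so the criterion errs with probability at least $1/2$. Hence

$$P\{s_0(\mathbf V')\le s_0(\mathbf V)\}\le2(\delta+\gamma).$$

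Since $E|\mathcal I|=n\rho\le4m\le M/2$, the event $|\mathcal I|\le M$ has probability at least $1/2$. Condition on it, identify Λ with $\mathbb Z/Q\mathbb Z$, and let $s(x)$ be $s_0$ applied to the first $|\mathcal I|$ coordinates of $x$. Replacing the copies of $V$ by uniform elements of Λ costs at most $2MR/Q$. The resulting bound is $4(\delta+\gamma)+2MR/Q\le\beta$. □

Only the ordering given by $s$ is constrained, so we need a stable way to choose a level set from that ordering alone. The next lemma adapts the recursion on interval lengths that Beimel, Nissim and Stemmer (2016) introduced for differential privacy.

**Lemma 2.** *To each distribution function $F$ on $\{1,\dots,H\}$ one can assign a probability vector $\pi^F$, supported on*

$$\{\lambda:F(\lambda)>1/4\ \text{ and }\ 1-F(\lambda-1)>1/4\},$$

*so that $\|\pi^F-\pi^{F'}\|_1\le K\|F-F'\|_\infty$ for all $F,F'$, where $1\le K\le C4^{\log^*H}$.*

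*Proof.* Call $q:\{1,\dots,H\}\to\mathbb R$ *peaked* if its superlevel sets are intervals and $\max q\ge1$. We construct probability vectors $\nu^q$, supported on $\{q>0\}$, with

$$\|\nu^q-\nu^{q'}\|_1\le K_H\|q-q'\|_\infty$$

for all peaked $q,q'$. The lemma then follows, with $K=4K_H$, on taking $q(\lambda)=4\min\{F(\lambda),1-F(\lambda-1)\}-1$.

We use the fact that the normalizations of nonzero nonnegative vectors $w,w'$ differ in $\ell^1$ by at most $2\|w-w'\|_1/\|w\|_1$. For $H\le2$, normalize $q_+$. This gives $K_H=4$.

For $H\ge3$, let $p=\lfloor\log_2H\rfloor$. For $0\le j\le p$, let $a_j$ be the largest minimum of $q$ over a run of $2^j$ consecutive points. Put $a_{p+1}=-\infty$, and define

$$\tilde q(j)=4\min\{a_j-\tfrac14,\ \tfrac34-a_{j+1}\},\qquad 0\le j\le p.$$

This is the minimum of a nonincreasing and a nondecreasing function. It is at least 1 at the last $j$ with $a_j\ge1/2$. So it is peaked, and $\|\tilde q-\tilde q'\|_\infty\le4\|q-q'\|_\infty$. Draw $j$ from $\nu^{\tilde q}$, which exists by induction because $p+1<H$.

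Since $\tilde q(j)>0$, the interval $\{q>1/4\}$ has at least $2^j$ points, and the interval $\{q>3/4\}$ has fewer than $2^{j+1}$ points. Give each multiple λ of $2^j$ the weight

$$w_j(\lambda)=\Big[\min\Big\{q(\lambda),\ \max_{|\lambda'-\lambda|<2^j}q(\lambda')-\tfrac34\Big\}\Big]_+.$$

At most four weights are positive, because their positions lie within distance less than $2^j$ of $\{q>3/4\}$. Moreover, some run of $2^j$ points inside $\{q>1/4\}$ contains a maximizer of $q$. The multiple of $2^j$ in that run has weight at least $1/4$. Draw λ from the normalized weights, and let $\nu^q$ be its law.

If $j$ has positive probability under both $q$ and $q'$, then $\|w_j-w_j'\|_1\le8\|q-q'\|_\infty$. The two conditional laws of λ thus differ in $\ell^1$ by at most $64\|q-q'\|_\infty$. We may therefore take $K_H=4K_{p+1}+64$. The recursion reaches $H\le2$ within $\log^*H+O(1)$ steps. □

Let $s$ be as in Lemma 1. Relabel its values in increasing order, so that they lie in $\{1,\dots,H\}$ with $H=Q^M$. Since $\log^*H\le\log^*m+C$, the constant of Lemma 2 satisfies

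$$K\le C4^{\log^*m}. \tag{3.3}$$

Define

$$F_x(\lambda)=\frac1W\#\{1\le u\le W:s(x+u\mathbf 1)\le\lambda\},\qquad \pi_x=\pi^{F_x},\qquad d(x,x')=\|F_x-F_{x'}\|_\infty.$$

For an integer vector $v$, define the mean displacement Ψ and the modulus ω by

$$\Psi(v)=E\sum_\lambda\pi_X(\lambda)\{F_X(\lambda)-F_{X+v}(\lambda)\},\qquad \omega(v)^2=E\,d(X,X+v)^2.$$

The expectations are over $s$ and $X$. For an integer-valued random variable $D$, write $\Psi[D]=E\Psi(\mathbf D)$ and $\omega[D]^2=E\omega(\mathbf D)^2$. Both depend only on the law of $D$.

**Lemma 3.** *We have $\omega(v+v')\le\omega(v)+\omega(v')$ and $|\Psi[D]|\le\omega[D]$. For any jointly distributed integer-valued $D,D'$,*

$$|\Psi[D+D']-\Psi[D]-\Psi[D']|\le K\,\omega[D]\,\omega[D']. \tag{3.4}$$

*Proof.* The vector $X+v$ is uniform and independent of $s$. The first claim follows from this and the triangle inequality, and the second from Cauchy–Schwarz. The same invariance gives

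$$\Psi(v+v')-\Psi(v)-\Psi(v')=E\sum_\lambda(\pi_X-\pi_{X+v})(\lambda)\,(F_{X+v}-F_{X+v+v'})(\lambda).$$

By Lemma 2 and Cauchy–Schwarz, the right side is at most $K\omega(v)\omega(v')$ in absolute value. Average over $M$ independent copies of $(D,D')$ and apply Cauchy–Schwarz again. □

**Lemma 4.** *If $\beta\le1/24$ and $k$ is an integer with $1\le k\le W/8$, then $\Psi(k\mathbf 1)\ge k/(2W)$.*

*Proof.* Write $s_u=s(X+u\mathbf 1)$ and draw λ from $\pi_X$. Then

$$\Psi(k\mathbf 1)=\frac1W\sum_{u=1}^k\big(P\{s_u\le\lambda\}-P\{s_{W+u}\le\lambda\}\big).$$

By (3.2) with $D=0$, we have $P\{s_w\le s_u\}\le\beta$ whenever $1\le u<w\le2W$.

Fix $u\le k$. If $s_u>\lambda$, the support condition of Lemma 2 gives at least $W/8$ indices $w\in(k,W]$ with $s_w\le s_u$. By Markov's inequality this has probability at most $8\beta$. If $s_{W+u}\le\lambda$, then at least $W/4$ indices $w\le W$ satisfy $s_{W+u}\le s_w$. This has probability at most $4\beta$. Each summand is therefore at least $1-12\beta\ge1/2$. □

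From now on, $B$ is a Bernoulli$(1/M)$ variable.

**Lemma 5.** *(a) For $k$ and $D$ as in Lemma 1, $\omega[D]^2\le2(k/W)^2+4\beta$.*

*(b) For every integer $1\le\ell\le MW$, with $\tau=\ell/W$,*

$$\omega[\ell B]^2\le C\{\beta+(\beta\tau^r/M)^{2/(r+1)}\}.$$

*Proof.* Put $b(v,k)=P\{s(X+k\mathbf 1+v)\le s(X)\}$. Shifting a window of $W$ points by $k$ changes its distribution function by at most $k/W$. So for every λ,

$$
\begin{aligned}
F_{x+v}(\lambda)&\le \frac kW+F_{x+v+k\mathbf 1}(\lambda)\\
&\le \frac kW+F_x(\lambda)+\frac1W\#\{1\le u\le W:s(x+u\mathbf 1+k\mathbf 1+v)\le s(x+u\mathbf 1)\}.
\end{aligned}
$$

Exchanging $x$ and $x+v$ gives the opposite bound. Taking expectations,

$$E\{d(X,X+v)-k/W\}_+\le b(v,k)+b(-v,k). \tag{3.5}$$

Since $d\le1$, we have $d^2\le2(k/W)^2+2(d-k/W)_+$. Part (a) follows by applying (3.2) to $D$ and to $-D$.

For (b), fix $1\le k\le W$. Apply (3.2) to $\pm\ell$ times a Bernoulli$(p)$ variable, where $p=\min\{1/M,(k/(3\ell))^r\}$. The Bernoulli vector equals $e_i$ with probability $p(1-p)^{M-1}\ge p/e$. Hence

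$$\frac1M\sum_{i=1}^M b(\pm\ell e_i,k)\le\frac{e\beta}{Mp}\le C\beta\Big(1+\frac{\ell^r}{Mk^r}\Big). \tag{3.6}$$

Let $Z=W\,d(X,X+\ell e_i)$, with $i$ uniform and independent. It is an integer in $[0,W]$, so for each integer $h\ge1$,

$$Z^2\le2h^2+2(Z-h)_+^2\le2h^2+4\sum_{k=h}^W(Z-k)_+.$$

By (3.5) and (3.6),

$$EZ^2\le2h^2+C\beta W^2+C\beta W\ell^rM^{-1}h^{1-r}.$$

Take $h=\lceil(\beta W\ell^r/M)^{1/(r+1)}\rceil$, divide by $W^2$, and use $W^{-2}\le\beta$. This gives

$$\frac1M\sum_i\omega(\ell e_i)^2\le C\{\beta+(\beta\tau^r/M)^{2/(r+1)}\}.$$

Finally, for independent copies $B_i$ of $B$, Lemma 3 gives

$$\omega[\ell B]^2\le E\Big\{\sum_iB_i\,\omega(\ell e_i)\Big\}^2\le\frac2M\sum_i\omega(\ell e_i)^2.\qquad\square$$

The last lemma compares a rare change with a constant change of the same mean. Its dilation argument is of the kind used for symmetric linear functionals by Figiel and Kalton (2002).

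**Lemma 6.** *If $\ell\le2W$ is a positive multiple of $M$ and $\tau=\ell/W$, then*

$$|\Psi[\ell B]-\Psi((\ell/M)\mathbf 1)|\le CK(\beta+\tau^2M^{-2/r}).$$

*Proof.* On an atomless probability space, take disjoint events $A_0,\dots,A_{J-1}$ with $P(A_j)=2^j/M$. Put

$$h_j=\ell2^{-j}1_{A_j},\qquad G=\sum_{j=0}^{J-2}h_j,\qquad G^+=\sum_{j=1}^{J-1}h_j.$$

Since $P(G\ne0)<1/2$, there is a copy $G'$ of $G$ whose support is disjoint from that of $G$. Then $G/2+G'/2$ has the law of $G^+$.

Every variable to which we apply (3.4) below is integer-valued, is bounded by ℓ, and has $r$th moment at most $2\ell^r/M$. Lemma 5(a), with $k=\lceil3(2/M)^{1/r}\ell\rceil$, bounds its squared modulus by $C(\beta+\tau^2M^{-2/r})$. Write ≈ for equality up to $CK(\beta+\tau^2M^{-2/r})$. By (3.4),

$$\Psi[G]\approx2\Psi[G/2]=\Psi[G/2]+\Psi[G'/2]\approx\Psi[G^+].$$

Applying (3.4) to both sides of $h_0+G^+=G+h_{J-1}$ now gives $\Psi[h_0]\approx\Psi[h_{J-1}]$. The event $A=A_{J-1}$ has probability $1/2$, so

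$$\Psi[h_{J-1}]\approx2\Psi[(\ell/M)1_A]=\Psi[(\ell/M)1_A]+\Psi[(\ell/M)1_{A^c}]\approx\Psi((\ell/M)\mathbf 1).$$

We have used (3.4) six times, and $h_0$ has the law of $\ell B$. □

**Proof of Theorem 3.1.** Take $\mathcal G$ from Lemma 1. Let δ be the supremum of the error of $S$ over separated triples, and write

$$\beta=4\delta+M^{-r}=\varepsilon M^{1-r}.$$

We claim that $\varepsilon\ge cK^{-r}$. We may assume $\varepsilon\le1$, which gives $\beta\le1/24$ because $m\ge m_0$.

For powers of two τ with $1\le\tau W\le MW$, define the slope

$$\varphi(\tau)=\Psi[\tau WB]/\tau.$$

*A small change has positive slope.* Let $\tau_0$ be the power of two in $[\sqrt\beta M^{1/r},\,2\sqrt\beta M^{1/r})$. Then $M^{-r/2}\le\tau_0\le2$. Hence $\tau_0W$ is a multiple of $M$, and $\tau_0W/M\le W/8$. Also,

$$\frac\beta{\tau_0}+\tau_0M^{-2/r}\le3\sqrt\varepsilon\,M^{-(r-1)/2-1/r}\le\frac{3\sqrt\varepsilon}M, \tag{3.7}$$

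because $(r-1)/2+1/r\ge1$ for $r\ge2$. Lemmas 4 and 6 yield

$$M\varphi(\tau_0)\ge\tfrac12-CK\sqrt\varepsilon. \tag{3.8}$$

*The slope changes little as τ grows.* By (3.4) with $D=D'=\tau WB$, and by Lemma 5(b),

$$|\varphi(2\tau)-\varphi(\tau)|\le CK\Big\{\frac\beta\tau+\Big(\frac\beta M\Big)^{2/(r+1)}\tau^{(r-1)/(r+1)}\Big\}.$$

Sum over $\tau=\tau_0,2\tau_0,\dots,M/2$. Both terms form geometric series, as in the construction of the integral of Young (1936). The first is dominated by its initial term and the second by its final term. Using (3.7) and $\beta/M=\varepsilon M^{-r}$, we obtain

$$M|\varphi(M)-\varphi(\tau_0)|\le CK\{\sqrt\varepsilon+\varepsilon^{2/(r+1)}\}. \tag{3.9}$$

*A large change has small slope.* By Lemma 3 and Lemma 5(b),

$$M|\varphi(M)|\le\omega[MWB]\le C\{\sqrt\beta+\varepsilon^{1/(r+1)}\}\le C\varepsilon^{1/(r+1)}. \tag{3.10}$$

Both $1/2$ and $2/(r+1)$ are at least $1/r$, and $\varepsilon\le1$. So (3.8)–(3.10) give

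$$\tfrac12\le CK\varepsilon^{1/r}+C\varepsilon^{1/(r+1)}.$$

This proves the claim.

By (3.3) and $M<16m$, it follows that

$$4\delta+M^{-r}\ge c\,4^{-r\log^*m}m^{1-r}.$$

For $m\ge m_0$, the term $M^{-r}$ is at most half of the right side. Since $m^{1-r}=\kappa^rn^{1-r}$, a triple with error at least $\delta/2$ satisfies (3.1).

If $1\le m<m_0$, choose $n'\ge n$ with $n'\kappa^{-r/(r-1)}\in[m_0,m_0+1]$, and use the family constructed for $n'$. A criterion based on $n$ observations is also a criterion based on $n'$ observations. Its worst-case error is therefore at least a positive constant depending only on $r$. This gives (3.1) after decreasing $c$. □

## 3.3 A simple Bayesian example

The conclusion carries over to some models with unknown parameters. Suppose that each observation is a pair $(y_i,w_i)$ with independent components, and fix the true law of $w_i$. Take a Bayesian model $h(w\mid\theta)$ for the second component, for instance a normal mean with a uniform prior on a compact interval. Assume that its discrepancies are finite and its criteria are defined. For $g\in\mathcal G$, consider the candidate

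$$g(y)\,h(w\mid\theta).$$

All these candidates have the same posterior and the same penalty $\operatorname{tr}(J_n^{-1}I_n)$. They satisfy Zhou's conditions C1–C3 whenever the model for $w$ does. The plug-in, posterior-averaged and posterior predictive discrepancies of two *fitted* candidates each differ by exactly $I(f,g)-I(f,g')$. The differences in BTIC, PAIC and PPIC each equal $2\sum_i\log\{g'(y_i)/g(y_i)\}$.

Any coherent criterion for these models is a coherent criterion on $\mathcal G$ whose seed includes $w_1,\dots,w_n$. Hence Theorem 3.1 and Corollary 3.2 hold for them, in every parameter dimension and for all three discrepancies.

# 4 Conclusion and Discussion

## 4.1 Conclusion

For parameter-free models, and for models with a common parametric factor, the predictive Bayes factor is nearly minimax among coherent criteria in the two regimes of Corollary 3.2. No other penalty, robust score or randomization can improve the exponent of its worst-case error. For large $n$, a rule that attains the exponential bound (2.3) at fixed κ must produce preference cycles on some family of candidates.

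## 4.2 Discussion

### Scope of the worst case

Condition (2.1) fixes the ratio of noise to signal but leaves Δ free. Lemma 5(b) uses this freedom by applying (3.2) for many values of $k$. The theorem therefore makes no claim about criteria that are told the size of the gap. The family $\mathcal G$ is also large and misspecified. A small or specially structured family may admit a much better ranking.

### The iterated logarithm

The factor $4^{-r\log^*m}$ enters only through Lemma 2. We have not shown that it can be removed, or that any criterion gains such a factor over the likelihood.

### Lower moments

The essential use of $r\ge2$ is in (3.7). The argument does not determine the optimal exponent for $1<r<2$.
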